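\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\Z{\mathbb{Z}}
\def\P{\mathbf{P}}
\def\E{\mathbf{E}}
\def\bH{\mathbf{H}}
\def\HN{\mathbf{H}^{(N)}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A limit theorem for selectors of Ising spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A selector $H$ applied to the blocks of side $L$ of $\Z^d$ defines a block spin transformation; the majority rule is the standard example. We iterate it on the nearest neighbour Ising ferromagnet, in any dimension $d\ge2$, assuming that neither a single site nor a single face of the block can outvote the rest. Every non-critical pure phase converges to all plus, to all minus, or to the product measure given by the Sperner point of $H$. At each temperature, at most one such phase has the third limit. For the majority rule with any $L\ge3$, this happens exactly when $\beta<\beta_c$ and the field is zero. At the critical point, in every dimension, the effect on a majority block spin of a plus boundary condition one block away does not tend to zero. In the plane, the critical majority block spins have correlations comparable to $|x|^{-1/4}$, uniformly in the number of iterations, and the rule has a fixed point with this decay. We do not prove that the critical iterates converge.
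\end{abstract}

\maketitle

\section{Introduction}

A function $H$ of $n=L^d$ real variables, indexed by the cube $Q=\{0,\dots,L-1\}^d$, defines an operator $\bH$ on fields $\sigma=(\sigma_x)_{x\in\Z^d}$ by
$$
(\bH\sigma)_x=H\big(\sigma_{Lx+q}:q\in Q\big)\,.
$$
We write $\HN$ for its $N$-th iterate, and $\HN\mu$ for the law of $\HN\sigma$ when $\sigma$ has law $\mu$. Following Durango, Fern\'andez, Fern\'andez and Gonz\'alez \cite{DFFG}, we call $H$ a \textbf{selector} if it is continuous and always returns one of its arguments. They show that selectors correspond to nonconstant monotone Boolean functions. They also show that, for independent and identically distributed inputs, the iterates of a selector other than a projection converge to the quantile of order $\omega_H$, the \textit{Sperner point} of $H$.

In this paper the inputs are the spins of the Ising model. The operator $\bH$ is then a renormalization group transformation, and the independent case is the case of infinite temperature. With independent inputs everything is governed by the iteration of one polynomial. With interacting inputs there is no closed recursion, and the question is whether the iterates nevertheless find the phase diagram of the model.

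We consider \textit{bulk} selectors, those for which neither one site nor one face of $Q$ can outvote the remaining sites. Theorem \ref{th:main} asserts that, in every dimension $d\ge2$, each non-critical pure phase is driven to all plus, to all minus, or to independent spins which are negative with probability $\omega_H$. At each temperature, at most one non-critical phase has the last behaviour. Above the critical temperature exactly one magnetic field produces it, and this field plays the role of the Sperner point.

At the critical point we assume that $H$ is odd, and the relevant quantity is the multiplier $\lambda$ of its Sperner point. If $\lambda>L^{(d-1)/2}$, the influence of the boundary on a block spin does not tend to zero (Theorem \ref{th:anyd}). If $d=2$ and $\lambda>L^{1/8}$, all the iterates have correlations of order $|x|^{-1/4}$, with uniform constants (Theorem \ref{th:plane}). The majority rule satisfies these conditions for every $L\ge3$.

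\medskip
Section \ref{sec:majority} states the results for the majority rule and recalls earlier work. Bulk selectors are introduced in Section \ref{sec:bulk}. Section \ref{sec:decoupling} shows that block spins which ignore distant spins also become independent of adjacent ones, and Section \ref{sec:bias} studies how a small bias passes from one scale to another. The limit theorem is proved in Section \ref{sec:limit}, and the critical point is treated in Section \ref{sec:critical}. We close, in Section \ref{sec:linear}, with a comparison with linear block spins.

\subsection{Notation and preliminaries}

\subsubsection*{Blocks}
We write $|x|$ for the supremum norm and $\Lambda_r=\{x\in\Z^d:|x|\le r\}$. A \textit{$k$-block} is a set $C=L^kx+\{0,\dots,L^k-1\}^d$, and its \textit{spin} is $s_C=(\bH^{(k)}\sigma)_x$. Sites are $0$-blocks, and each $(k+1)$-block has $n$ \textit{children}. The \textit{distance} between the $k$-blocks with labels $x$ and $y$ is $|x-y|$. We denote by $C^*$ the union of the $3^d$ $k$-blocks at distance at most $1$ from $C$.

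Let $F$ be an increasing $\{0,1\}$-valued function of $s_C$ and of the spins off $C$. The block $C$ is \textit{pivotal} for $F$ if changing $s_C$ changes $F$. This event depends only on the spins off $C$.

\subsubsection*{The Ising model}
For $\beta\ge0$, $h\in\mathbb{R}$, a finite $V\subset\Z^d$ and a boundary condition $\xi$, the measure $\mu_V^\xi$ gives to each $\sigma\in\{-1,+1\}^{\Z^d}$ equal to $\xi$ off $V$ a weight proportional to
$$
\exp\Big(\beta\sum_{x\sim y,\ \{x,y\}\cap V\neq\emptyset}\sigma_x\sigma_y+h\sum_{x\in V}\sigma_x\Big)\,.
$$
We use freely the following facts; see \cite{FV}. The measure $\mu_V^\xi$ satisfies the FKG inequality and increases stochastically with $\xi$ and $h$. Conditioning on some spins gives a measure of the same kind. Given all the others, a spin in $V$ takes each value with probability at least $\alpha=\alpha(\beta,h)>0$.

As $V$ grows, $\mu_V^+$ decreases to $\mu^+$ and $\mu_V^-$ increases to $\mu^-$. These limits are the \textit{pure phases}. They are translation invariant, and they coincide unless $h=0$ and $\beta>\beta_c$ (see \cite{ADS} for $\beta=\beta_c$). At a fixed $\beta$, the pure phases are totally ordered by stochastic domination, written $\preceq$. The \textit{critical} phase is the one with $(\beta,h)=(\beta_c,0)$.

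If $\nu^-\preceq\nu^+$, there is an \textit{ordered coupling} $\sigma^-\le\sigma^+$ of the two measures. Convergence of measures means weak convergence. We write $\delta_\pm$ for the point masses at the two constant fields, and $\Pi_p$ for the product measure with density $p$ of plus spins.

\subsubsection*{Relaxation}
For every non-critical pure phase $\mu^\tau$, $\tau=\pm$, there are $c,c'>0$ such that
\begin{equation}\label{eq:relax}
\big|\mu^\tau_{\Lambda_r}(\sigma_0)-\mu^\tau(\sigma_0)\big|\le c'e^{-cr}\qquad\text{for all } r\ge0\,.
\end{equation}
For $h=0$ and $\beta<\beta_c$ see \cite{ABF} and \cite{DRT}, and for $h\ne0$ see \cite{Ott}. For $h=0$, $\beta>\beta_c$ and $d\ge3$, apply the ratio weak mixing of the random-cluster model \cite[Corollary 1.4]{DGR} to the event that all the edges of an annulus are open, and use the exponential tail of finite clusters \cite[(1.10)]{DGR}. For $d=2$ the corresponding estimates follow from the case $\beta<\beta_c$ by duality.

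For $\beta<\beta_c$, the constants in \eqref{eq:relax} do not depend on $h$. Indeed, by \cite{DSS} the difference $\mu^+_V(\sigma_0)-\mu^-_V(\sigma_0)$ is largest at $h=0$.

\section{Renormalizing by majority}\label{sec:majority}

Fix $L\ge3$ and replace each block of side $L$ by the sign of the sum of its spins. If $L$ is even, let a fixed site of the block break the ties. This is the \textit{majority rule}, the version due to Niemeijer and van Leeuwen \cite{NvL} of Kadanoff's block spin transformation \cite{Kad}.

The usual account of the renormalization group, as in \cite{Wil}, says that iterating the rule turns a hot system into noise and a cold one into a constant, while a critical system remains critical. We shall prove the following.

\begin{theorem}\label{th:majority}
Let $d\ge2$, $L\ge3$, and let $\bH$ be the majority rule.
\begin{itemize}
\item[\rm a)] If $h=0$ and $\beta<\beta_c$, then $\HN\mu^+\to\Pi_{1/2}$.
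\item[\rm b)] If $h>0$, or if $h=0$ and $\beta>\beta_c$, then $\HN\mu^+\to\delta_+$.
\item[\rm c)] Let $h=0$ and let $B$ be an $N$-block. Then $\mu^+_{B^*}(s_B)\to0$ as $N\to\infty$ if and only if $\beta<\beta_c$.
\item[\rm d)] If $d=2$ and $\mu$ is the critical phase, there are $c,c'>0$ such that
$$
c\,|x|^{-1/4}\le(\HN\mu)(\sigma_0\sigma_x)\le c'\,|x|^{-1/4}\qquad\text{for all $N\ge0$ and $|x|\ge3$}\,.
$$
Moreover, $\bH$ has a translation invariant fixed point which satisfies the same bounds.
\end{itemize}
\end{theorem}

Much of the rigorous work on these transformations asks whether the image measures have a Hamiltonian; see \cite{Isr} and \cite{EFS}. We are concerned only with the measures. The closest result that we know is that of Higuchi and Lang \cite{HL}, for Kadanoff's randomized form of the rule. They prove convergence to a trivial fixed point under a strong mixing condition, which covers the planar Ising model off its critical point, and they leave the critical point open. Recently, Arz \cite{Arz} has proved convergence to the trivial fixed points away from criticality for transformations with a cluster representation. For tensor renormalization near infinite temperature, see \cite{KR}.

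There are two difficulties. First, adjacent blocks share a whole face, so that mixing alone does not make their spins independent. Second, the bias which should decide the outcome may be far smaller than the remaining dependence between blocks, and one has to show that it is amplified all the same.

\section{Bulk selectors}\label{sec:bulk}

A selector restricts to an increasing function $\{-1,+1\}^Q\to\{-1,+1\}$ which respects unanimity. The \textit{faces} of $Q$ are the sets $\{q_i=0\}$ and $\{q_i=L-1\}$. We say that $H$ is a \textbf{bulk selector} if, for $\tau=\pm1$, it takes the value $\tau$ whenever all the coordinates outside one site, or all the coordinates outside one face, equal $\tau$. This forces $L\ge3$. We say that $H$ is \textit{odd} if $H(-\sigma)=-H(\sigma)$ for $\sigma\in\{-1,+1\}^Q$. From now on, $H$ is a bulk selector.

Let $g(p)=\Pi_p(H=+1)$ be the Sperner polynomial of $H$. The condition on single sites is the hypothesis of \cite[Theorem 6.1]{DFFG}, a result which goes back to Moore and Shannon \cite{MS}. It gives a unique fixed point $\theta=1-\omega_H$ of $g$ in $(0,1)$, with
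$$
g(p)<p\ \text{ on }(0,\theta),\qquad g(p)>p\ \text{ on }(\theta,1),\qquad \lambda:=g'(\theta)>1\,.
$$
If $H$ is odd, then $\theta=1/2$.

Let $B$ be a $(k+K)$-block, and call \textit{cells} the $k$-blocks contained in it. Let $I_C$ be the probability that the cell $C$ is pivotal for $\one\{s_B=+1\}$ when the spins of the cells are independent with density $\theta$. Differentiating the $K$-th iterate of $g$ at $\theta$ gives
\begin{equation}\label{eq:russo}
\sum_C I_C=\lambda^K\,.
\end{equation}
A cell is \textit{relevant} if $I_C>0$. The spin $s_B$ depends only on the relevant cells.

\begin{example}\label{ex:majority}
1) The order statistic $H_{r:n}$ is a bulk selector if $n/L<r\le n-n/L$.

2) The majority rule is an odd bulk selector, since a face has at most $n/3$ sites. By Khintchine's inequality,
$$
\lambda=\Pi_{1/2}\Big(\Big|\sum_{q\in Q}\sigma_q\Big|\Big)\ge\sqrt{n/2}>L^{(d-1)/2}\,.
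$$
\end{example}

\begin{lemma}\label{lem:geometry}
Let $\tau=\pm1$.
\begin{itemize}
\item[\rm a)] Let $B$ be a $(k+d+1)$-block. If $s_C=\tau$ for all the $k$-blocks with $C^*\subset B$, then $s_B=\tau$.
\item[\rm b)] If a $(k+2)$-block has spin $\tau$, it contains two $k$-blocks with spin $\tau$ at distance at least $2$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The \textit{rank} of a proper sub-block is the number of faces of $B$ that it meets. It is at most $d$. We claim that, for $0\le i\le d$, all the $(k+i)$-blocks of rank at most $i$ have spin $\tau$. For $i=0$ this is the hypothesis. Let $D$ be a $(k+i+1)$-block of rank at most $i+1$. A child of $D$ of rank greater than $i$ meets every face of $B$ that $D$ meets. So all such children lie in one face of $D$, and $s_D=\tau$. The case $i=d$ of the claim says that all the children of $B$ have spin $\tau$.

b) Suppose that the $k$-blocks with spin $\tau$ are pairwise at distance at most $1$. If they have a common parent, at most one $(k+1)$-block has spin $\tau$. Otherwise they lie in the two layers next to a hyperplane which separates parents. Then they occupy at most one face of each parent, and no $(k+1)$-block has spin $\tau$. In both cases the $(k+2)$-block has spin $-\tau$.
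\end{proof}

\subsection{Sensitivity to the boundary}

Fix a pure phase $\mu=\mu^\tau$. We write $\P$ and $\E$ for probability and expectation under $\mu$, and $\E[\,\cdot\,|\,\Gamma]$ for conditioning on the spins in $\Gamma\subset\Z^d$. For a $k$-block $C$, put
\begin{gather*}
p_k=\P(s_C=+1),\qquad \eps_k=\big|\mu^\tau_{C^*}(s_C=+1)-p_k\big|,\\
v_k=\E\,\big|\P(s_C=+1\,|\,\Z^d\setminus C)-p_k\big|\,.
\end{gather*}
Thus $\eps_k$ measures the influence of distant spins, and $v_k$ that of the whole exterior of $C$. By successive conditioning,
\begin{equation}\label{eq:product}
\text{the spins of $M$ distinct $k$-blocks are within $Mv_k$ of $\Pi_{p_k}$ in total variation.}
\end{equation}
If $\mu$ is not critical, an ordered coupling and \eqref{eq:relax}, summed over the sites of $C$, give
\begin{equation}\label{eq:epsdecay}
\eps_k\le c'e^{-cL^k}
\end{equation}
with new constants. These are again uniform in $h$ when $\beta<\beta_c$.

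The next lemma says that, on average, insensitivity to distant spins survives arbitrary conditioning.

\begin{lemma}\label{lem:mixing}
Let $A_1,\dots,A_m$ be increasing events, where $A_i$ depends on the spins in a finite set $V_i$. Let $f$ be a $[0,1]$-valued function of their indicators. If $\Gamma\subset\Gamma'$ and $\Gamma'\setminus\Gamma$ is disjoint from every $V_i$, then
$$
\E\,\big|\E[f|\Gamma']-\E[f|\Gamma]\big|\le2\sum_i\big|\mu^\tau_{V_i}(A_i)-\mu(A_i)\big|\,.
$$
In particular, the bound is $2m\eps_k$ if $f$ is a function of the spins of $m$ $k$-blocks $C$ and $\Gamma'\setminus\Gamma$ meets none of the sets $C^*$.
\end{lemma}

\begin{proof}
Say $\tau=+$; the other case is symmetric. By martingale convergence we may assume that $\Gamma'$ is finite. Let $\Delta=\Gamma'\setminus\Gamma$ and $\rho=\mu(\,\cdot\,|\,\sigma_\Gamma,\ \sigma_\Delta\equiv+1)$. This measure dominates $\mu(\,\cdot\,|\,\sigma_{\Gamma'})$, so an ordered coupling gives
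$$
\big|\rho(f)-\E[f|\Gamma']\big|\le\sum_i\big(\rho(A_i)-\P(A_i|\Gamma')\big)\,.
$$
Now $\rho(A_i)$ is increasing in $\sigma_\Gamma$, and $\mu\preceq\mu(\,\cdot\,|\,\sigma_\Delta\equiv+1)$. Therefore
$$
\E\,\rho(A_i)\le\mu(A_i\,|\,\sigma_\Delta\equiv+1)\le\mu^+_{V_i}(A_i)\,.
$$
So the $L^1$ distance from $\rho(f)$ to $\E[f|\Gamma']$ is at most half the asserted bound. Since $\rho(f)$ is a function of $\sigma_\Gamma$, the same holds for its distance to $\E[f|\Gamma]$.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $0<a\le1/2$, $\kappa=a^{n^{d+1}}$, $k\ge d+1$ and $j=k-d-1$. Consider $m$ distinct $k$-blocks and a set $\Gamma$ disjoint from them.
\begin{itemize}
\item[\rm a)] Suppose that $a\le p_j\le1-a$. Given $\sigma_\Gamma$, every assignment of spins to the blocks has probability at least $\kappa^m-e$, where $e=e(\sigma_\Gamma)\ge0$ and $\E\,e\le4mn^{d+1}\eps_j$.
\item[\rm b)] Suppose that $H$ is odd, $\mu$ is critical and $\eps_j\le1/2-a$. Then the same bound holds with $e=0$, under $\mu$ and under any $\mu_V^\xi$ such that $V$ contains the blocks.
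\end{itemize}
\end{lemma}

\begin{proof}
Let $C$ be one of the blocks. Let $A^\pm$ be the event that all the $j$-blocks $D$ with $D^*\subset C$ have spin $\pm1$. By Lemma \ref{lem:geometry}, $A^\pm$ implies $s_C=\pm1$.

In a), the FKG inequality gives $\P(A^\pm)\ge\kappa$. By Lemma \ref{lem:mixing}, $\P(s_C=\pm1\,|\,\Z^d\setminus C)\ge\kappa-e_C$, with $e_C\ge0$ and $\E\,e_C\le4n^{d+1}\eps_j$.

In b), each such $D$ takes each spin with probability at least $1/2-\eps_j\ge a$ under any boundary condition off $D^*$. So $\mu_C^\xi(A^\pm)\ge\kappa$ for every $\xi$, by FKG, and we may take $e_C=0$.

Applying these bounds to one block at a time proves the lemma, with $e=\sum_C\E[e_C|\Gamma]$.
\end{proof}

\section{Decoupling of block spins}\label{sec:decoupling}

We show now that if $\eps_k$ is small on several consecutive scales, then so is $v_k$. The proof uses the principle that a function which can be computed by reading each input with small probability has small correlations with its inputs. For independent inputs this principle comes from \cite{BKS} and \cite{SS}.

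\begin{theorem}\label{th:decoupling}
Given $a\in(0,1/2]$ and $\eta>0$, there are $K_0$ and $\eps>0$, depending only on $H$, $a$ and $\eta$, with the following property. For any pure phase and any $m\ge K_0$, if
$$
a\le p_j\le1-a\quad\text{and}\quad\eps_j\le\eps\qquad\text{for } m-K_0\le j\le m,
$$
then $v_m\le\eta$.
\end{theorem}

\begin{proof}
Let $K_0=J+d+1$, with $J$ to be chosen, and let $k=m-J$. Fix an $m$-block $B$, whose cells are its $k$-blocks. Put $F=\one\{s_B=+1\}$ and $\Gamma=\Z^d\setminus B$. In this proof, $O(\eps)$ stands for a random variable whose $L^1$ norm is at most $\eps$ times a constant depending on $H$, $a$ and $J$. All the quantities which we multiply are bounded by such constants. Let $\kappa$ be as in Lemma \ref{lem:energy}.

\smallskip
\textit{Step 1: revealing the exterior.} Let $D_1,\dots,D_M$ be the $k$-blocks outside $B$ at distance $1$ from some cell. Put $\Gamma_0=\Gamma\setminus\bigcup_iD_i$ and $\Gamma_i=\Gamma_{i-1}\cup D_i$. Let $\mathcal N_i$ be the set of cells at distance $1$ from $D_i$. Let $F_i^\pm$ be the value of $F$ when the spins of the cells of $\mathcal N_i$ are replaced by $\pm1$. By Lemma \ref{lem:mixing},
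$$
\E[F|\Gamma_0]=p_m+O(\eps)\qquad\text{and}\qquad\E[F_i^\pm|\Gamma_i]=\E[F_i^\pm|\Gamma_{i-1}]+O(\eps)\,.
$$
Since $F_i^-\le F\le F_i^+$, it follows that
\begin{equation}\label{eq:increment}
\big|\E[F|\Gamma_i]-\E[F|\Gamma_{i-1}]\big|\le\E[F_i^+-F_i^-|\Gamma_{i-1}]+O(\eps)\,.
\end{equation}
Write $\pi_i=\E[F_i^+-F_i^-|\Gamma]$ and $W=\sum_i\pi_i^2$. Orthogonality of martingale increments and Jensen's inequality give
\begin{equation}\label{eq:vW}
v_m^2\le\Var\E[F|\Gamma]\le\E\,W+O(\eps)\,.
\end{equation}

\smallskip
\textit{Step 2: from pivotality to correlation.} We use a prime for the conditional measure given $\sigma_\Gamma$. Let $Z_i^\pm$ be the indicator that all the cells of $\mathcal N_i$ have spin $\pm1$. By Lemma \ref{lem:energy}, $\E'Z_i^\pm\ge\kappa_1-O(\eps)$, where $\kappa_1=\kappa^{3^d}$. Since $FZ_i^\pm=F_i^\pm Z_i^\pm$, the FKG inequality gives
\begin{align*}
\Cov'(F,Z_i^+-Z_i^-)&\ge(\E'F_i^+-\E'F)\,\E'Z_i^++(\E'F-\E'F_i^-)\,\E'Z_i^-\\
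&\ge\kappa_1\pi_i-O(\eps)\,.
\end{align*}
Thus, with $\Psi=\sum_i\pi_i(Z_i^+-Z_i^-)$,
\begin{equation}\label{eq:WPsi}
\kappa_1W\le\Cov'(F,\Psi)+O(\eps)\,.
\end{equation}

\smallskip
\textit{Step 3: an algorithm.} In each sub-block of $B$ larger than a cell, including $B$, mark one child uniformly at random, independently of everything else. To evaluate a cell, read all its spins. To evaluate a larger block, evaluate its unmarked children in a fixed order. If all of them have spin $+1$, so does the block; otherwise evaluate the marked child as well. Evaluating $B$ in this way determines $F$.

Let $C=C_0\subset C_1\subset\dots\subset C_J=B$ be the ancestors of a cell. Let $A_j$ be the event that $C_j$ is marked and all its siblings have spin $+1$. If $C$ is read, none of $A_0,\dots,A_{J-1}$ occurs. The events $A_0,\dots,A_{j-1}$ are determined by the spins in $C_j$ and the marks of its proper sub-blocks. Given these and $\sigma_\Gamma$, the event $A_j$ has probability at least $\kappa^n/n-O(\eps)$, by Lemma \ref{lem:energy}. Hence
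\begin{equation}\label{eq:reveal}
\P'(C\text{ is read})\le q^J+O(\eps),\qquad\text{where } q=1-\kappa^n/n<1\,.
\end{equation}

\smallskip
\textit{Step 4: conclusion.} Let $\mathcal G_t$ be generated by $\sigma_\Gamma$, the marks, and the spins in the first $t$ cells read. Let $\mathcal G$ be the last of these $\sigma$-fields. Suppose that the union of the first $t$ cells read is $S$ and that the next one is $C$. On this event, the next increment of the martingale $\E[\Psi|\mathcal G_t]$ is
$$
\sum_i\pi_i\Big(\E[Z_i^+-Z_i^-\,|\,\Gamma\cup S\cup C]-\E[Z_i^+-Z_i^-\,|\,\Gamma\cup S]\Big)\,.
$$
Write $i\sim C$ if $D_i$ is at distance at most $2$ from $C$. Each parenthesis is at most $2$ in absolute value, and by Lemma \ref{lem:mixing} it is $O(\eps)$ unless $i\sim C$. The number of pairs $(S,C)$ is bounded in terms of $H$ and $J$. Each $C$ is related to at most $5^d$ indices, and each index to at most $5^d$ cells. So, by \eqref{eq:reveal},
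$$
\Var'\E[\Psi|\mathcal G]\le\sum_C\P'(C\text{ is read})\Big(2\sum_{i\sim C}\pi_i\Big)^2+O(\eps)\le4\cdot25^d\,q^JW+O(\eps)\,.
$$
As $F$ is $\mathcal G$-measurable, $\Cov'(F,\Psi)\le(\Var'\E[\Psi|\mathcal G])^{1/2}$. We insert this in \eqref{eq:WPsi}, use $\sqrt{xW}\le\kappa_1W/2+x/(2\kappa_1)$, and take expectations. The result is
$$
\E\,W\le4\cdot25^d\,\kappa_1^{-2}\,q^J+O(\sqrt\eps\,)\,.
$$
In view of \eqref{eq:vW}, it remains to choose $J$ large and then $\eps$ small.
\end{proof}

\begin{corollary}\label{cor:three}
If $\eps_k\to0$, then $\HN\mu$ converges to $\delta_-$, to $\delta_+$ or to $\Pi_\theta$.

More precisely, let $a_0=1/(2n^4)$, and suppose that $4n^4\eps_k\le a_0$ for all $k\ge k_0$. The limit is $\delta_-$ if and only if $p_k<a_0$ for some $k\ge k_0$. It is $\delta_+$ if and only if $p_k>1-a_0$ for some $k\ge k_0$.
\end{corollary}

\begin{proof}
By Lemmas \ref{lem:geometry} b) and \ref{lem:mixing}, $p_{k+2}\le n^4(p_k^2+2\eps_k)$. So if $p_k<a_0$ and $k\ge k_0$, then $p_{k+2}\le p_k/2+2n^4\eps_k<a_0$. Iterating, $p_{k+2j}\to0$. As $p_{j+1}\le np_j$, the whole sequence tends to $0$. The same argument applies to $1-p_k$.

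In the remaining case, $a_0\le p_k\le1-a_0$ for all $k\ge k_0$. Then $v_k\to0$ by Theorem \ref{th:decoupling}, and $p_{k+1}-g(p_k)\to0$ by \eqref{eq:product}. So $g$ maps the set of limit points of $(p_k)$ into itself. The largest limit point $p$ satisfies $g(p)\le p$, so that $p\le\theta$. Likewise, the smallest is at least $\theta$. Hence $p_k\to\theta$, and \eqref{eq:product} finishes the proof.
\end{proof}

\section{Transmission of a bias}\label{sec:bias}

In this section $\nu^-\preceq\nu^+$ have the same $\beta$ and fields $h^-\le h^+$. Either both are pure phases, or both are Gibbs measures in one finite set $V$, with ordered boundary conditions. The \textbf{bias} of a block $C$ is
$$
b(C)=\nu^+(s_C=+1)-\nu^-(s_C=+1)\,.
$$

We shall use \textit{two-step couplings}. First we sample an ordered pair of configurations on a set $A$, from the two marginals. Then we complete it with an ordered coupling of the two conditional laws. Given the first step, each $\sigma^\pm$ has the law $\nu^\pm(\,\cdot\,|\,\sigma^\pm_A)$.

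\begin{lemma}\label{lem:single}
Let $F$ be an increasing $\{0,1\}$-valued function of $s_C$ and of the spins off $C$. If $\nu^-(C\text{ is pivotal}\,|\,\sigma_C)\ge t$ for every $\sigma_C$, then $\nu^+(F)-\nu^-(F)\ge t\,b(C)$.
\end{lemma}

\begin{proof}
Use a two-step coupling with $A=C$. With probability at least $t\,b(C)$, the two spins of $C$ differ and $C$ is pivotal in $\sigma^-$. In that case $F(\sigma^-)=0$ and $F(\sigma^+)=1$.
\end{proof}

To obtain amplification we must add the contributions of many cells. Let $B$ be a $(k+K)$-block, $K\ge1$, with $B^*\subset V$ in the finite case, and let $F=\one\{s_B=+1\}$. For a cell $C$, let $Q_C\subset B^*$ be the union of the $7^d$ $k$-blocks at distance at most $3$ from $C$.

Let $X_C$ be the indicator of the following event: some assignment of spins to the $k$-blocks of $Q_C\setminus C$, together with the actual spins of the cells outside $Q_C$, makes $C$ pivotal for $F$. Thus $X_C$ is a function of the relevant cells outside $Q_C$, and $X_C\ge\one\{C\text{ is pivotal}\}$. Finally, put
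$$
u_C^\pm=\nu^\pm(s_C=+1\,|\,\Z^d\setminus C^*)\,.
$$
This is an increasing function of the spins on the outer boundary $\partial C^*$, which is contained in $Q_C$.

We split the relevant cells into $8^d$ \textit{classes}, according to their labels modulo $8$.

\begin{lemma}\label{lem:many}
Suppose that the conclusion of Lemma \ref{lem:energy} holds for $\nu^-$ at level $k$, with constant $\kappa$ and with errors of mean at most $\bar e$ for families of at most $7^d$ blocks. For each class $\mathcal C$ there is an ordered coupling such that
$$
b(B)\ge\kappa^{7^d}\sum_{C\in\mathcal C}\E\big[Y_C\,X_C(\sigma^-)\big]-\sum_{\substack{C,C'\in\mathcal C\\ C\ne C'}}\E[D_CD_{C'}]-n^K\bar e\,.
$$
Here $Y_C=u_C^+(\sigma^+)-u_C^-(\sigma^-)$, and $D_C\ge0$ is a conditional expectation of $Y_C$.
\end{lemma}

\begin{proof}
The cubes $Q_C$, $C\in\mathcal C$, are disjoint, and no edge joins two of them. Sample first an ordered pair $O=(O^-,O^+)$ of configurations outside these cubes. Given $O$, fill the cubes independently, using in $Q_C$ a two-step coupling which starts with $C$.

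Let $\Delta_C$ be the indicator that $s_C(\sigma^-)<s_C(\sigma^+)$. Then
$$
D_C:=\E[\Delta_C|O]=\nu^+(s_C=+1|O^+)-\nu^-(s_C=+1|O^-)=\E[Y_C|O]\,.
$$
Given $O$, the variable $X_C(\sigma^-)$ is independent of the pair of configurations in $Q_C$. Therefore $\E[\Delta_CX_C(\sigma^-)]=\E[Y_CX_C(\sigma^-)]$. Also, $\E[\Delta_C\Delta_{C'}]=\E[D_CD_{C'}]$ for $C\neq C'$.

Let $E_C$ be the event that $\Delta_C=1$ and $C$ is pivotal in $\sigma^-$. Condition on everything except the second step in $Q_C$. If $X_C(\sigma^-)=1$, some assignment to the $k$-blocks of $Q_C\setminus C$ makes $C$ pivotal, and Lemma \ref{lem:energy} bounds its probability from below. Hence
$$
\P(E_C)\ge\kappa^{7^d}\,\E[\Delta_CX_C(\sigma^-)]-\bar e\,.
$$
Each $E_C$ implies $F(\sigma^-)<F(\sigma^+)$, so that $b(B)\ge\P(\bigcup_CE_C)$. Bonferroni's inequality gives the result.
\end{proof}

\section{A limit theorem for selectors of Ising spins}\label{sec:limit}

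For pure phases, the bias of a $k$-block depends only on $k$, and we denote it by $b_k$. The errors in Lemma \ref{lem:many} will be of order $e^{-cL^k}$, so we need to know beforehand that $b_k$ is much larger than this. We prove it by a local modification in the manner of \cite{AG}.

\begin{lemma}\label{lem:apriori}
Let $\nu^-\preceq\nu^+$ be distinct non-critical pure phases with the same $\beta$. Suppose that the sequence $p_k$ of $\nu^-$ stays away from $0$ and $1$. Then there is $c'$ such that $b_k\ge\exp(-c'k^{2d})$ for all large $k$.
\end{lemma}

\begin{proof}
The measures are ordered, distinct and translation invariant, so $b_0>0$. Let $B$ be a $k$-block, with sites $x_1,\dots,x_M$, where $M=n^k$. Put $F=\one\{s_B=+1\}$ and $r=k^2$. Let $F_i^\pm$ be the value of $F$ when the spins in $x_i+\Lambda_r$ are replaced by $\pm1$.

Reveal the sites of $B$ one at a time under $\nu^-$. Apply Lemma \ref{lem:mixing} to $F_i^\pm$, with the events $\{\sigma_y=+1\}$ and the sets $y+\Lambda_r$, for $y\in B\setminus(x_i+\Lambda_r)$. As in \eqref{eq:increment}, and by \eqref{eq:relax}, the $i$-th increment of the martingale of $F$ has $L^1$ norm at most
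$$
\nu^-(F_i^+\ne F_i^-)+O(Me^{-cr})\,.
$$
These norms add up to at least $2p_k(1-p_k)$. So there is $c_0>0$ such that, for each large $k$, some $i$ satisfies $\nu^-(F_i^+\ne F_i^-)\ge2c_0/M$.

Let $U=x_i+\Lambda_r$ and $V=x_i+\Lambda_{2r}$. Sample an ordered pair $O^\pm$ off $V$, and let $f=F(\,\cdot\,,O^-)$, a function of the spins in $V$. With probability at least $2c_0/M$, the function $f$ depends on some spin of $U$. For each $x\in U$, by Lemma \ref{lem:mixing} and \eqref{eq:relax}, the difference
$$
\nu^+(\sigma_x=+1|O^+)-\nu^-(\sigma_x=+1|O^-)
$$
is within $O(e^{-cr})$ of $b_0$ in $L^1$. Hence, for large $k$ and with probability at least $c_0/M$, the function $f$ depends on a site $x\in U$ at which this difference is at least $b_0/2$.

On this event we apply Lemma \ref{lem:single} to the conditional measures in $V$, with $C=\{x\}$ and $t=\alpha^{|V|}$. Since $F(\,\cdot\,,O^+)\ge f$, and since the conditional bias is never negative, we get $b_k\ge(c_0/M)\,\alpha^{|V|}\,b_0/2$. Finally, $|V|=(4k^2+1)^d$.
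\end{proof}

\begin{theorem}\label{th:main}
Let $d\ge2$, let $H$ be a bulk selector, and fix $\beta\ge0$.
\begin{itemize}
\item[\rm a)] For every non-critical pure phase $\mu$, the measures $\HN\mu$ converge to $\delta_-$, to $\delta_+$ or to $\Pi_\theta$, where $\theta=1-\omega_H$.
\item[\rm b)] At most one non-critical pure phase has limit $\Pi_\theta$.
\item[\rm c)] If $\beta<\beta_c$, there is a field $h_H(\beta)$ such that the limit is $\delta_-$, $\Pi_\theta$ or $\delta_+$ according as $h<h_H(\beta)$, $h=h_H(\beta)$ or $h>h_H(\beta)$.
\item[\rm d)] Let $H$ be odd. If $h=0$ and $\beta<\beta_c$, the limit is $\Pi_{1/2}$. If $h>0$, or if $h=0$ and $\beta>\beta_c$, then $\HN\mu^+\to\delta_+$.
\end{itemize}
\end{theorem}

\begin{proof}
a) This follows from \eqref{eq:epsdecay} and Corollary \ref{cor:three}.

\smallskip
b) Suppose that two distinct non-critical phases $\nu^-\preceq\nu^+$ have limit $\Pi_\theta$. Then $b_k\to0$. For large $k$, Lemma \ref{lem:energy} a) applies to $\nu^-$ with $a=\min(\theta,1-\theta)/2$, and we let $\kappa$ be its constant. Fix $K$ with $\kappa^{7^d}8^{-d}\lambda^K>3$. By \eqref{eq:russo}, there is a class $\mathcal C$ such that $\kappa^{7^d}\sum_{C\in\mathcal C}I_C>3$.

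Apply Lemma \ref{lem:many} to this class. By Lemma \ref{lem:mixing} and \eqref{eq:epsdecay}, both $Y_C$ and $D_C$ are within $O(e^{-cL^k})$ of $b_k$ in $L^1$. Likewise $\bar e=O(e^{-cL^k})$, for a suitable $c>0$. Since $\HN\nu^-\to\Pi_\theta$, we have $\liminf_k\nu^-(X_C)\ge I_C$ for each position of $C$ in $B$. Thus, for large $k$,
$$
b_{k+K}\ge3b_k-n^{2K}b_k^2-O(e^{-cL^k})\,.
$$
By Lemma \ref{lem:apriori} and $b_k\to0$, the right side is at least $2b_k>0$ for all large $k$. This is impossible, as $b_k\le1$.

\smallskip
c) The bound \eqref{eq:epsdecay} is uniform in $h$, so a single $k_0$ works in Corollary \ref{cor:three} for all $h$. Each $p_k$ is continuous in $h$, because $\mu^+=\mu^-$. Therefore the set of fields with limit $\delta_-$ is open. It is nonempty, because $p_{k_0}\le n^{k_0}p_0\to0$ as $h\to-\infty$. The same holds for $\delta_+$. Since $\mathbb R$ is connected, some field has limit $\Pi_\theta$. It is unique by b), and the rest follows from the monotonicity of $p_k$ in $h$.

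\smallskip
d) In the first case $p_k=1/2$ for all $k$, and we apply a). In the second, $p_k\ge1/2$, which excludes $\delta_-$. If the limit were $\Pi_{1/2}$, the image of $\mu^+$ under the global spin flip would be a different non-critical pure phase with the same limit, contrary to b).
\end{proof}

\begin{remark}
At $\beta=0$, the field $h_H(0)$ is the one for which $\P(\sigma_0=-1)=\omega_H$. Part c) is then \cite[Theorem 7.1]{DFFG} for two-valued variables.
\end{remark}

\section{The critical point}\label{sec:critical}

In this section $H$ is an odd bulk selector and $\mu$ is the critical phase, so that $p_k=1/2$. We write $b_V$ for the bias between $\mu_V^-$ and $\mu_V^+$. By symmetry, $b_V(C)=\mu_V^+(s_C)$. This decreases as $V$ grows, and $b_{C^*}(C)=2\eps_k$ for a $k$-block $C$.

The biases may now be far smaller than $\eps_k$, and additive errors are of no use. The next lemma has only relative errors.

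\begin{lemma}\label{lem:amplify}
There is $c_1>0$, depending only on $H$, with the following property. For each $K\ge1$ there are $K_0$ and $\eps>0$ such that, if $k\ge K_0$ and $\eps_j\le\eps$ for $k-K_0\le j\le k$, then
$$
b_V(B)\ge c_1\sum_CI_C\,b_V(C)
$$
for every $(k+K)$-block $B$ and every finite $V\supset B^*$. The sum runs over the cells of $B$.
\end{lemma}

\begin{proof}
Take $\eps\le1/4$ and $K_0\ge d+1$. Then Lemma \ref{lem:energy} b) applies with $a=1/4$, and Lemma \ref{lem:many} holds for $\nu^\pm=\mu_V^\pm$ with $\bar e=0$. Let $\Sigma$ be the sum of $b_V(C)$ over the relevant cells.

Fix a relevant cell $C$. The functions $u_C^+$ and $u_C^-$ coincide; call them $1/2+u$, so that $|u|\le\eps$. Hence $0\le Y_C\le2\eps$ and $\E\,Y_C=b_V(C)$. In particular,
\begin{equation}\label{eq:bonf}
\E[D_CD_{C'}]\le2\eps\,b_V(C)\,.
\end{equation}

For \textit{any} ordered coupling of $\nu^-$ and $\nu^+$,
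$$
\E[Y_CX_C(\sigma^-)]=\nu^+(uX_C)-\nu^-(uX_C)-\E\big[u(\sigma^+)\big(X_C(\sigma^+)-X_C(\sigma^-)\big)\big]\,.
$$
The last term is at most $\eps\Sigma$ in absolute value, because $X_C(\sigma^+)\ne X_C(\sigma^-)$ requires some relevant cell to have different spins. So the left side changes by at most $2\eps\Sigma$ if we change the coupling.

We compute it for a two-step coupling which starts with $\partial C^*$. The first step determines $Y_C$, and so
$$
\E[Y_CX_C(\sigma^-)]=\E\big[Y_C\;\nu^-(X_C\,|\,\sigma^-_{\partial C^*})\big]\,.
$$
Let $\Omega\subset V$ be the union of the sets $D^*$, for the cells $D$ outside $Q_C$. It is disjoint from $\partial C^*$. Hence, on $\Omega$, both $\mu$ and $\nu^-(\,\cdot\,|\,\sigma_{\partial C^*})$ are mixtures of measures $\mu_\Omega^\xi$. In an ordered coupling of $\mu_\Omega^\xi$ and $\mu_\Omega^+$, each such cell has different spins with probability at most $2\eps$. Using also \eqref{eq:product}, we obtain, for every configuration on $\partial C^*$,
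$$
\nu^-(X_C\,|\,\sigma_{\partial C^*})\ge\mu(X_C)-4n^K\eps\ge I_C-n^K(v_k+4\eps)\,.
$$
Therefore, for the coupling of Lemma \ref{lem:many},
$$
\E[Y_CX_C(\sigma^-)]\ge\big(I_C-n^K(v_k+4\eps)\big)\,b_V(C)-2\eps\Sigma\,.
$$

We add the inequalities of Lemma \ref{lem:many} over the $8^d$ classes and use \eqref{eq:bonf}. This gives
$$
8^d\,b_V(B)\ge\kappa^{7^d}\sum_CI_C\,b_V(C)-n^K(v_k+8\eps)\,\Sigma\,.
$$
The numbers $I_C$ of the relevant cells have a positive minimum, which depends only on $H$ and $K$. By Theorem \ref{th:decoupling}, we may choose $K_0$ and $\eps$ so that the subtracted term is at most half of the first one. The lemma follows with $c_1=\kappa^{7^d}8^{-d}/2$.
\end{proof}

\subsection{Arbitrary dimension}

Simon's inequality \cite{Simon} gives $\sum_{|x|=R}\mu(\sigma_0\sigma_x)\ge1$ for every $R\ge1$; see also \cite[(1.5)]{DGR}. If $|x|=2r+2$, conditioning on the spins outside $\Lambda_r\cup(x+\Lambda_r)$ shows that $\mu(\sigma_0\sigma_x)\le\mu^+_{\Lambda_r}(\sigma_0)^2$. Consequently,
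\begin{equation}\label{eq:simon}
\mu^+_{\Lambda_r}(\sigma_0)\ge c\,r^{-(d-1)/2}\qquad\text{for } r\ge1\,.
\end{equation}

\begin{theorem}\label{th:anyd}
Let $d\ge2$, and let $H$ be an odd bulk selector with $\lambda>L^{(d-1)/2}$. At the critical point,
$$
\limsup_{N\to\infty}\ \mu^+_{B^*}(s_B)>0,\qquad\text{where $B$ is an $N$-block.}
$$
\end{theorem}

\begin{proof}
Suppose that $\eps_k\to0$. Fix $K$ with $c_1\lambda^K\ge2L^{K(d-1)/2}$, and then $k_0$ such that Lemma \ref{lem:amplify} applies for all $k\ge k_0$. Let $N=k_0+jK$ and $V=B^*$. Applying the lemma $j$ times, and using \eqref{eq:russo},
$$
2\eps_N=b_V(B)\ge(c_1\lambda^K)^j\,\min_Cb_V(C)\,,
$$
where $C$ runs over the $k_0$-blocks of $B$.

Let $x\in C$ be a site on which $s_C$ depends. We have $V\subset x+\Lambda_{2L^N}$. By Lemma \ref{lem:single} and \eqref{eq:simon},
$$
b_V(C)\ge\alpha^{|C|}\,\mu_V^+(\sigma_x)\ge c\,L^{-N(d-1)/2},
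$$
with $c>0$ independent of $N$. So $\eps_N$ is at least a positive constant times $2^j$, which is absurd.
\end{proof}

\subsection{The plane}

Let $d=2$. We use the Edwards--Sokal coupling \cite{Gr}. The spins are obtained by giving independent fair signs to the clusters of a critical random-cluster configuration $w$ with cluster weight $2$. A plus boundary condition corresponds to a wired one, with sign $+1$ on the boundary cluster.

Duminil-Copin, Hongler and Nolin \cite[Theorem 1 and Section 5]{DHN} prove that crossing probabilities of rectangles of given shape stay away from $0$ and $1$, uniformly in the size and the boundary condition. They also prove that the origin is connected to distance $r$ with probability comparable to $r^{-1/8}$. We need the following standard consequences, obtained by gluing crossings with the FKG inequality. Here $C$ is a $k$-block, a \textit{circuit of $C$} is an open circuit in $C^*\setminus C$ surrounding $C$, and the constants do not depend on $k$.
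\begin{itemize}
\item[(i)] In $C^*$ with wired boundary, $C$ is connected to the boundary with probability at most $1-c$.
\item[(ii)] In a wired square concentric with $C$, of side $\rho L^k$ with $\rho\ge3$, some circuit of $C$ is connected to the boundary with probability at least $c\rho^{-1/8}$.
\item[(iii)] In the whole plane, let $C'$ be a $k$-block at distance $R\ge3$ from $C$. The two blocks are connected with probability at most $c'R^{-1/4}$. With probability at least $cR^{-1/4}$, a circuit of $C$ is connected to a circuit of $C'$.
\end{itemize}

\begin{lemma}\label{lem:fk}
There are $c,c'>0$ such that the following hold for all $k\ge0$.
\begin{itemize}
\item[\rm a)] $\eps_k\le1/2-c$.
\item[\rm b)] $b_{B^*}(C)\ge c\,L^{-K/8}\eps_k$, if $K\ge1$ and $C$ is a cell of a $(k+K)$-block $B$.
\item[\rm c)] $c\,\eps_k^2\,R^{-1/4}\le\mu(s_Cs_{C'})\le c'R^{-1/4}$, if $C,C'$ are $k$-blocks at distance $R\ge3$.
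\end{itemize}
\end{lemma}

\begin{proof}
Given $w$, a block spin is an odd increasing function of the signs of the clusters. So, under a plus boundary condition, $\E[s_C|w]\ge0$, with equality if $C$ is not connected to the boundary. Together with (i), this gives a).

For b), enlarge $B^*$ to the square concentric with $C$ with $\rho=4L^K+1$. On the event in (ii), the outermost circuit $\gamma$ of $C$ is connected to the boundary. Given $\gamma$ and the edges outside it, the spins inside $\gamma$ follow the Ising measure with plus boundary condition. The interior of $\gamma$ is contained in $C^*$, so the conditional mean of $s_C$ is at least $\mu^+_{C^*}(s_C)=2\eps_k$. The complementary event makes a nonnegative contribution.

For c), the FKG inequality for the independent signs gives $\E[s_Cs_{C'}|w]\ge0$, with equality if $C$ and $C'$ are not connected. The upper bound follows from (iii). On the second event in (iii), condition on the two outermost circuits, on the edges outside them, and on the common sign of the two circuits. The two interiors are then independent, and have this sign as boundary condition. So the conditional mean of $s_Cs_{C'}$ is at least $(2\eps_k)^2$.
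\end{proof}

\begin{theorem}\label{th:plane}
Let $d=2$, let $H$ be an odd bulk selector with $\lambda>L^{1/8}$, and let $\mu$ be the critical phase. There are $c,c'>0$ such that
\begin{equation}\label{eq:quarter}
c\,|x|^{-1/4}\le(\HN\mu)(\sigma_0\sigma_x)\le c'\,|x|^{-1/4}\qquad\text{for all $N\ge0$ and $|x|\ge3$}\,.
\end{equation}
Moreover, there is a measure $\nu$, invariant under translations and under the spin flip, which satisfies the same bounds and $\bH\nu=\nu$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:fk} c), to prove \eqref{eq:quarter} it suffices to show that $\inf_k\eps_k>0$. Each $\eps_k$ is positive, by Lemma \ref{lem:single} applied to a site.

Let $B$ be a $(k+1)$-block, $k\ge3$, and let $C$ be a relevant child. By Lemmas \ref{lem:fk} a) and \ref{lem:energy} b), the conditional probability under $\mu^-_{B^*}$ that $C$ is pivotal, given $\sigma_C$, is bounded below uniformly in $k$. Lemmas \ref{lem:single} and \ref{lem:fk} b) then give a constant $c_2\in(0,1)$ such that
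\begin{equation}\label{eq:onestep}
\eps_{k+1}\ge c_2\,\eps_k\,.
\end{equation}
Reducing $c_2$, this holds for all $k\ge0$.

With $c$ as in Lemma \ref{lem:fk}, fix $K$ such that $c\,c_1\lambda^KL^{-K/8}\ge2$. Take $K_0$ and $\eps$ from Lemma \ref{lem:amplify}, and put $\eps'=c_2^{K_0}\eps$. Let $k\ge K_0$.

If $\eps_k\le\eps'$, then $\eps_j\le\eps$ for $k-K_0\le j\le k$, by \eqref{eq:onestep}. Lemma \ref{lem:amplify} with $V=B^*$, Lemma \ref{lem:fk} b) and \eqref{eq:russo} give
$$
2\eps_{k+K}\ge c\,c_1\lambda^KL^{-K/8}\,\eps_k\ge2\eps_k\,.
$$
If $\eps_k>\eps'$, then $\eps_{k+K}\ge c_2^K\eps'$, again by \eqref{eq:onestep}. In both cases $\eps_{k+K}\ge\min(\eps_k,c_2^K\eps')$, and so $\inf_k\eps_k>0$.

Finally, $\bH$ acts linearly and continuously on measures, and it preserves invariance under translations and under the spin flip. Any limit point of the averages $N^{-1}\sum_{j<N}\bH^{(j)}\mu$ serves as $\nu$.
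\end{proof}

The bounds \eqref{eq:quarter} pass to every limit point of $\HN\mu$. So no limit point is a mixture of the measures $\Pi_p$, $0\le p\le1$, since such a mixture has constant correlations.

\begin{proof}[Proof of Theorem {\upshape\ref{th:majority}}]
By Example \ref{ex:majority}, the majority rule is an odd bulk selector with $\lambda>L^{(d-1)/2}\ge L^{1/8}$. Parts a) and b) are Theorem \ref{th:main} d), and part d) is Theorem \ref{th:plane}. In c), the case $\beta<\beta_c$ is \eqref{eq:epsdecay}, and the case $\beta=\beta_c$ is Theorem \ref{th:anyd}. For $\beta>\beta_c$ we have $\mu^+_{B^*}(s_B)\ge\mu^+(s_B)\to1$, by b).
\end{proof}

\section{Comparison with linear block spins}\label{sec:linear}

For independent inputs, \cite[Section 8]{DFFG} sets the limit theorem for selectors beside the law of large numbers and the central limit theorem. The comparison extends to interacting inputs.

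The linear transformation replaces a block by the centred sum of its spins, multiplied by a constant. Off the critical point the correct constant is $L^{-d/2}$, and the iterates converge to independent Gaussian variables by Newman's theorem \cite{New}. At the planar critical point the correct constant is $L^{-15/8}$; see \cite{CGN}. In each case, any other constant makes the variance tend to zero or to infinity, so the normalization has to be adapted to the input.

A selector has no normalization to adapt, and Theorems \ref{th:main} and \ref{th:plane} use the same rule at all temperatures. At the planar critical point, the exact choice of a constant is replaced by the inequality $\lambda>L^{1/8}$. It says that the selector amplifies a small bias faster than the magnetization decays with the scale. A projection, for which the multiplier is $1$, does send the critical phase to $\Pi_{1/2}$, because the spins that it keeps move apart.

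\begin{remark}
At the critical point our results stop short of a limit theorem. For $d=2$ we do not prove that $\HN\mu$ converges, or that the fixed point of Theorem \ref{th:plane} is ergodic. For $d\ge3$, Theorem \ref{th:anyd} concerns plus boundary conditions and a subsequence of scales. It does not describe the limit points of $\HN\mu$ in infinite volume.
\end{remark}

\end{document}
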